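\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\oP}{\overline{\mathbb{P}}}
\newcommand{\oE}{\overline{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cml}{\mathcal{C}_\mu^L}
\newcommand{\Hp}{H_{\mathrm{pow}}}
\newcommand{\tJ}{\tilde J}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{spr}

\begin{document}
\title[Large deviations of momentum methods beyond quadratics]{Momentum Methods with Biased Gradients Beyond Quadratics: Exact Large Deviations, Risk Thresholds, and Rate--Tail Trade-offs}
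\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We determine the large deviations of the time-averaged suboptimality of generalized momentum methods (GMMs) with constant parameters. Matching bounds were known for quadratics with Gaussian noise. We assume that the objective has a Lipschitz gradient and quadratic growth, and that the noiseless iteration contracts large states. Convexity is not needed. The additive gradient errors have tails of order $\exp(-\|w\|^p)$ with $0<p\le2$. They are either i.i.d.\ with a positive density or chosen by an adaptive adversary, in which case probabilities are worst-case. For $p=2$, the tail exponent exists and is the convex conjugate of the scaled risk-sensitive index, and i.i.d.\ errors give a full large deviation principle. The index blows up at a threshold set by the power gain of the method, which can be far smaller than its $H_\infty$-norm. For $p<2$, the speed over $K$ iterations drops from $K$ to $K^{p/2}$, and the exponent is the value of a deterministic control problem. On asymptotically quadratic objectives this value is given by the $\ell_p\to\ell_2$ gain, which interpolates between the $H_\infty$- and $H_2$-norms. Finally, on quadratics with condition number at most $\kappa$, we find the exact Pareto frontier of GMMs between the worst-case value of this gain and the convergence rate $\rho$, for $\rho\ge\max\{0.7,1-\kappa^{-1/2}\}$. One tuning of Nesterov's method attains the frontier for all $p$ at once, and stays within an absolute constant of it on all smooth strongly convex functions with the same parameters.\par}

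\section{Introduction}

First-order methods are usually run with inexact gradients. The errors come from sampling, compression or inexact inner computations, and they are often biased. With a constant step size the iterates then keep fluctuating. One would like to know how unlikely a bad run is, and how the answer changes when momentum is added.

G\"urb\"uzbalaban, Syed and Aybat \cite{GSA} studied this question for generalized momentum methods (GMMs), a family containing gradient descent (GD), the heavy-ball method (HB) and Nesterov's method (NAG). They considered the cumulative suboptimality and its risk-sensitive index,
\[
S_K=\sum_{k=1}^K\big(f(x_k)-f_*\big),\qquad R(\theta)=\lim_{K\to\infty}\frac1{\theta K}\log\E\,e^{\theta S_K}.
\]
For a strongly convex quadratic with isotropic Gaussian noise, they showed that $S_K/K$ satisfies a large deviation principle (LDP). Its rate function is conjugate to $\theta R(\theta)$, and the $H_\infty$-norm of the method determines where $R$ is finite. They also traced a Pareto frontier between $R$ and the convergence rate numerically. For non-quadratic objectives or biased noise they obtained upper bounds, under a matrix inequality on the parameters.

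Their exact results rest on Riccati equations and transfer functions, which a nonlinear iteration does not have. This leaves three questions. Does a tail exponent exist beyond quadratics? Is the $H_\infty$-norm the quantity that governs it? How much of the exponent must be given up for speed?

\medskip\noindent\textbf{Contributions.}
We answer these questions for additive errors with tails of order $\exp(-\|w\|^p)$, $0<p\le2$. The errors may be i.i.d.\ with a positive density, or adversarial as in \cite{GSA}. In the second case all probabilities are worst-case. Our standing assumptions are that $\nabla f$ is Lipschitz, that $f$ grows quadratically, and that the noiseless iteration contracts large states. The objective may be nonconvex and the noiseless method may cycle.

First, for $p=2$ we prove that $K^{-1}\log\Pb(S_K\ge tK)$ converges for every $t$, and that the tail exponent is conjugate to $\theta R(\theta)$ (Theorem~\ref{thm-gauss}). For i.i.d.\ errors we obtain a full LDP. The index is finite below an explicit threshold and infinite above it. The threshold is set by the \emph{power gain} of the method. This gain equals the $H_\infty$-norm on quadratics, but on a strongly convex function with condition number $\kappa$ it can be $\sqrt\kappa$ times smaller.

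Second, for $p<2$ the index is infinite for all $\theta>0$, and we find what replaces it. If $m$ is the long-run mean suboptimality and $t>m$, then
\[
\log\Pb(S_K\ge tK)=-(1+o(1))\,J\big((t-m)K\big),
\]
where $J(s)\asymp s^{p/2}$ is the least cost of a deterministic error sequence that produces suboptimality $s$ (Theorem~\ref{thm-weibull}). When $f$ is asymptotically quadratic, $J$ is given by the $\ell_p\to\ell_2$ gain of a linear filter. This gain is the $H_\infty$-norm for $p=2$ and an $H_2$-norm for $p\le1$. In general $J(s)/s^{p/2}$ can oscillate, so an LDP can fail even for GD on a strongly convex function.

Third, we determine the price of speed. On quadratics with spectrum in $[\mu,L]$ and $\kappa=L/\mu$, we find the least worst-case $\ell_p\to\ell_2$ gain of a GMM with rate $\rho\ge\max\{0.7,1-\kappa^{-1/2}\}$ (Theorem~\ref{thm-front}). The same argument gives the exact frontier for the worst-case Gaussian risk-sensitive index. Over all $\mu$-strongly convex, $L$-smooth functions, and for $\rho\ge1-\kappa^{-1/2}$, the best tail exponent of a GMM is proportional to
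\[
(1-\rho)^{-\min\{p,\,2-p\}/2}
\]
up to absolute constants (Corollary~\ref{cor-trade}). The cost of speed in the far tail is thus largest for exponential noise, and it is bounded for Gaussian noise.

\section{Related Work}

The closest work is \cite{GSA}. It builds on the $H_\infty$ analysis of GMMs in \cite{G23} and on the entropic risk bounds for the last iterate in \cite{CG}. Trade-offs between rate and stationary variance are studied in \cite{AFGO,VL,MRJ,LZW}. Large deviations of stochastic gradient methods are treated in \cite{BJK} for the last iterate with decaying steps, in \cite{Arm} for nonconvex problems, and in \cite{vP} for subgradient methods. To our knowledge, none of these works identifies the exponent of $S_K$ for a constant-step momentum method on a non-quadratic objective.

The relation between risk sensitivity and $H_\infty$ goes back to \cite{GD} for linear systems and was developed through small-noise limits for nonlinear systems in \cite{FM}. The notion of power gain is taken from \cite{DJ}. Our threshold formula holds at a fixed noise level.

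For quadratic functionals of Gaussian processes, LDPs are classical \cite{BD}. The spectral theory of Markov chains \cite{KM} gives full LDPs for observables that grow more slowly than the drift function of the chain. The suboptimality has exactly the critical growth when $p=2$, and it grows faster when $p<2$. For $p=2$ we instead concatenate blocks of the trajectory, as in the subadditive and regenerative approaches of \cite[Ch.~6]{DZ} and \cite{NN}. For $p<2$ we use the truncation method of \cite{Nag}. Splitting an additive functional into excursions, whose tails solve a variational problem, was used for reflected random walks in \cite{BBRZ}. Rate functions given by a least $\ell_p$ cost appear in \cite{Aug}. In our setting the dynamics need not contract the distance between two trajectories, need not have a scaling limit, and may be driven by an adversary.

\medskip\noindent\textbf{Notation.}
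We write $\Cml$ for the $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The norm $\|\cdot\|$ is Euclidean, $\|w\|_p=(\sum_k\|w_k\|^p)^{1/p}$, and $\spr$ is the spectral radius. Positive constants $C,\delta$ may change from line to line and never depend on $K$. Subscripts show dependence on auxiliary parameters.

\section{Preliminaries}

Translate so that $0$ is a global minimizer of $f$, and put $F=f-f_*$. A GMM with parameters $\alpha>0$ and $\beta,\nu\ge0$, subject to gradient errors $w_k$, is the iteration
\begin{equation}\label{gmm}
x_{k+1}=\varphi(x_k,x_{k-1})-\alpha w_{k+1},\qquad
\varphi(x,x')=x+\beta(x-x')-\alpha\nabla f\big(x+\nu(x-x')\big).
\end{equation}
Its state is $\xi_k=(x_k,x_{k-1})$, and $\xi_0$ is deterministic. The noiseless map $\Phi(x,x')=(\varphi(x,x'),x)$ satisfies $\Phi(0)=0$. If $F(x)=\frac12x^\top Qx$, then $\Phi$ is a matrix, denoted $A_Q$.

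\begin{assump}\label{as-f}
The gradient of $f$ is $L$-Lipschitz, $\liminf_{\|x\|\to\infty}F(x)/\|x\|^2>0$, and there are $n_0,C_0$ such that $\|\Phi^{n_0}(\xi)\|\le\frac12\|\xi\|+C_0$ for all $\xi$.
\end{assump}

For $f\in\Cml$, this holds whenever the noiseless method converges linearly, uniformly in the initial state. In particular, it follows from the Lyapunov inequality used in \cite{GSA}.

\begin{assump}\label{as-w}
Let $0<p\le2$. The function $\psi:\R^d\to\R_+$ is continuous, positive away from $0$, and positively homogeneous of degree $p$. The errors follow one of two models.
\begin{itemize}
\item[(I)] They are i.i.d.\ with a continuous positive density $q$, not necessarily centered, such that $-\log q(w)/\psi(w)\to1$ as $\|w\|\to\infty$.
\item[(II)] They form any adapted sequence with $\Pb(\psi(w_{k+1})\ge u\mid\cF_k)\le2e^{-u}$ for all $u\ge0$ and all $k$.
\end{itemize}
\end{assump}

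Model~I contains all nondegenerate Gaussian laws. Model~II with $\psi(w)=\|w\|^2/(2\sigma^2)$ is the biased sub-Gaussian model of \cite{GSA}. We call an error process \emph{admissible} if it belongs to the chosen model, and write $\oP$ and $\oE$ for suprema over admissible processes. In Model~I these are the ordinary probability and expectation. Conditioning on the past leaves a process admissible. In both models, for $0<\eps<1$,
\begin{equation}\label{mgf}
\E\big[e^{(1-\eps)\psi(w_{k+1})}\mid\cF_k\big]\le M_\eps<\infty .
\end{equation}

\subsection{Mean and risk-sensitive index}
With $S_K=\sum_{k=1}^KF(x_k)$, let
\[
m=\lim_{K\to\infty}\frac{\oE\,S_K}{K},\qquad R(\theta)=\lim_{K\to\infty}\frac1{\theta K}\log\oE\,e^{\theta S_K}.
\]
The existence of these limits is part of what we prove. The risk parameter of \cite{GSA} is $2\sigma^2$ times ours.

\subsection{Gains}
A \emph{path} of length $n$ is a state $\xi_0$ followed by arbitrary points $x_1,\dots,x_n$. It determines errors $w_1,\dots,w_n$ through \eqref{gmm}. Its \emph{action} is $\cA=\sum_{k=1}^n\psi(w_k)$, and its \emph{loss} is $S_n$. For $p=2$, define
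\begin{equation}\label{thetastar}
\theta_*=\sup\big\{\theta\ge0:\ \exists\,b_\theta\text{ such that }\theta S_n\le\cA+b_\theta n\text{ for all paths from }0\big\}.
\end{equation}
If $\psi=a\|\cdot\|^2$, then $\theta_*=a/\Hp^2$. Here the power gain $\Hp$ is the infimum of all $\gamma$ for which some $b$ gives $S_n\le\gamma^2\|w\|_2^2+bn$ on all paths from $0$. The $H_\infty$-norm requires $b=0$, so $\Hp\le H_\infty$. For $p<2$, define
\begin{equation}\label{defJ}
J(s)=\inf\big\{\cA:\text{ paths from $0$ of length $\lceil\sqrt s\,\rceil$ with loss at least $s$}\big\}.
\end{equation}
The length restriction only prevents a noiseless cycle from accumulating loss for free.

Finally, let $F(x)=\frac12x^\top Qx$ with $Q\succ0$ and $\spr(A_Q)<1$. Its $\ell_p\to\ell_2$ gain is
\[
G_p(Q)=\sup\big\{\sqrt{S_n}\big/\|w\|_p:\text{ nonzero paths from }0\big\}.
\]
Thus $G_2$ is the $H_\infty$-norm. For $p\le1$, the triangle inequality and $\|w\|_1\le\|w\|_p$ show that a single impulse is worst. Hence $G_p=G_1$, the largest $H_2$-norm among the eigenmodes.

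\section{Exact Analysis of the Rate--Risk Frontier for Quadratics}

For $\rho\in(0,1)$, let $g_\rho(k)=(1-\rho)^2(k+1)\rho^k$ for $k\ge0$, and put
\[
\Gamma_p(\rho)=\sup\big\{\|g_\rho*u\|_2^2:\ u\text{ a real sequence with }\|u\|_p\le1\big\},\qquad\bar p=\max\{p,1\}.
\]
We use the following standard tuning of NAG:
\begin{equation}\label{nag}
\alpha=\frac{(1-\rho)^2}{\mu},\qquad\beta=\nu=\frac{\rho}{2-\rho},\qquad1-\kappa^{-1/2}\le\rho<1 .
\end{equation}

\begin{theorem}\label{thm-front}
Let $0<p\le2$ and $0<\rho<1$.
\begin{itemize}
\item[(i)] Every GMM with $\spr(A_{\mu I})\le\rho$ satisfies $G_p(\mu I)^2\ge\Gamma_p(\rho)/(2\mu)$.
\item[(ii)] If $\rho\ge\max\{0.7,1-\kappa^{-1/2}\}$, then the method \eqref{nag} satisfies $\spr(A_Q)\le\rho$ and $G_p(Q)^2\le\Gamma_p(\rho)/(2\mu)$ whenever $\mu I\preceq Q\preceq LI$.
\item[(iii)] We have $\Gamma_2=1$, $\Gamma_p(\rho)=(1-\rho)(1+\rho^2)/(1+\rho)^3$ for $p\le1$, and
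\[
\tfrac3{16}(1-\rho)^{2/\bar p-1}\le\Gamma_p(\rho)\le(1-\rho)^{2/\bar p-1}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app-front}.\end{proof}

The same tuning is optimal for the index studied in \cite{GSA}, when the spectrum is only known to lie in $[\mu,L]$.

\begin{corollary}\label{cor-rsi}
Let the errors be i.i.d.\ $\mathcal N(0,\frac{\sigma^2}dI)$, let $0<\theta<\mu d/\sigma^2$, and let $\rho$ be as in Theorem~\ref{thm-front}(ii). Among GMMs with $\spr(A_Q)\le\rho$ for all $\mu I\preceq Q\preceq LI$, the least value of $\sup_QR(\theta)$ is
\[
-\frac d{4\pi\theta}\int_{-\pi}^{\pi}\log\Big(1-\frac{\sigma^2\theta}{\mu d}\,\frac{(1-\rho)^4}{|e^{i\omega}-\rho|^4}\Big)\,d\omega ,
\]
and it is attained by \eqref{nag}.
\end{corollary}
\begin{proof}See Appendix~\ref{app-front}.\end{proof}

\section{Main Results for Non-Quadratic Objectives}

We begin with Gaussian-type tails.

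\begin{theorem}\label{thm-gauss}
Let Assumptions~\ref{as-f} and~\ref{as-w} hold with $p=2$. Then $0<\theta_*<\infty$, and the following hold, with limits that do not depend on $\xi_0$.
\begin{itemize}
\item[(i)] For every $t\in\R$, the limit $I_+(t)=-\lim_KK^{-1}\log\oP(S_K\ge tK)$ exists and is finite. The function $I_+$ is convex, vanishes exactly on $(-\infty,m]$, and satisfies $I_+(t)/t\to\theta_*$ as $t\to\infty$.
\item[(ii)] The limit $R(\theta)$ exists and is finite for $0<\theta<\theta_*$, and it equals $+\infty$ for $\theta>\theta_*$. Moreover,
\[
I_+(t)=\sup_{0<\theta<\theta_*}\theta\big(t-R(\theta)\big).
\]
\item[(iii)] In Model~I, $R(\theta)$ also exists for $\theta<0$, and $S_K/K$ satisfies an LDP at speed $K$ with the good convex rate function
\[
I(t)=\sup_{\theta<\theta_*,\ \theta\ne0}\theta\big(t-R(\theta)\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app-gauss}.\end{proof}

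With heavier tails, one large error makes $\oE\,e^{\theta S_K}$ infinite for every $\theta>0$. The exponent can still be found exactly.

\begin{theorem}\label{thm-weibull}
Let Assumptions~\ref{as-f} and~\ref{as-w} hold with $0<p<2$. Then $J(s)\asymp s^{p/2}$ as $s\to\infty$, and for every $\xi_0$ and every $t>m$,
\[
\lim_{K\to\infty}\frac{\log\oP(S_K\ge tK)}{J\big((t-m)K\big)}=-1 .
\]
For $t<m$ we have $\oP(S_K\ge tK)\to1$. In Model~I, $\Pb(S_K\le tK)$ then decays exponentially in $K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app-weibull}.\end{proof}

The function $J$ is the same in the two models. Thus, for $p<2$, an adversary affects the exponent only through the mean $m$.

\begin{corollary}\label{cor-asq}
Let Assumption~\ref{as-w} hold with $\psi=a\|\cdot\|^p$. Suppose that $\nabla f$ is Lipschitz and $\nabla f(x)=Qx+o(\|x\|)$ as $\|x\|\to\infty$, where $Q\succ0$ and $\spr(A_Q)<1$. If $p=2$, then $\theta_*=a/G_2(Q)^2$. If $p<2$, then for every $t>m$,
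\begin{equation}\label{explicit}
\lim_{K\to\infty}K^{-p/2}\log\oP(S_K\ge tK)=-a\Big(\frac{t-m}{G_p(Q)^2}\Big)^{p/2}.
\end{equation}
\end{corollary}
\begin{proof}
Since $\Phi^n(\xi)=A_Q^n\xi+o(\|\xi\|)$ for each $n$, Assumption~\ref{as-f} holds.

Let $p<2$ and fix a length $n$. Multiply a path by $\sqrt s$, then divide its action by $s^{p/2}$ and its loss by $s$. As $s\to\infty$, the results converge to the action and loss of the original path under the quadratic, uniformly over bounded paths. Applied to a path that nearly attains $G_p(Q)$, this gives $\limsup J(s)/s^{p/2}\le aG_p(Q)^{-p}$. The nearly optimal paths of Lemma~\ref{lem-prune} have bounded length, and they have size $O(\sqrt s)$ by Lemma~\ref{lem-env}. Applied to them, it gives the matching bound on the $\liminf$. Theorem~\ref{thm-weibull} now yields \eqref{explicit}.

Let $p=2$. Suppose a path from $0$ has errors $w$ under $f$ and $w'$ under the quadratic. Then $\|w_k-w_k'\|\le\eps\|\xi_{k-1}\|+C_\eps$, and the two losses at time $k$ differ by at most $\eps\|x_k\|^2+C_\eps$. Lemma~\ref{lem-env}, applied to both systems, gives $\sum_k\|\xi_k\|^2\le C(n+\min\{\|w\|_2^2,\|w'\|_2^2\})$. Hence the two power gains agree. For the quadratic, scaling a path up removes the term $bn$, so its power gain is $G_2(Q)$.
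\end{proof}

Theorem~\ref{thm-front} therefore gives the exact frontier for the constant in \eqref{explicit}. Up to absolute constants, that frontier holds on all of $\Cml$.

\begin{corollary}\label{cor-trade}
Let Assumption~\ref{as-w} hold with $\psi=a\|\cdot\|^p$. Let $1-\kappa^{-1/2}\le\rho<1$, and put $\tau=(1-\rho)^{-\min\{p,2-p\}/2}$.
\begin{itemize}
\item[(i)] For every $f\in\Cml$, the method \eqref{nag} satisfies Assumption~\ref{as-f} and has $F(x_k)=O(\rho^k)$ without noise. It satisfies $J(s)\ge a(\mu s/4)^{p/2}\tau$ if $p<2$, and $\theta_*\ge a\mu/4$ if $p=2$.
\item[(ii)] On $f=\frac\mu2\|\cdot\|^2$, every GMM with $\spr(A_{\mu I})\le\rho$ satisfies $J(s)\le(1+o(1))\,a(32\mu s/3)^{p/2}\tau$ if $p<2$, and $\theta_*\le2a\mu$ if $p=2$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (ii) follows from Theorem~\ref{thm-front} and the proof of Corollary~\ref{cor-asq}.

For (i), let $V(x,x')=F(x)+\|x-\rho x'\|^2/(2\alpha)$. Since $\alpha\le1/L$, the classical analysis of NAG gives $V(\Phi(\xi))\le\rho V(\xi)$; see \cite{HL}. This proves the first two claims. The function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, so
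\[
\sqrt{V(\xi_{k+1})}\le\sqrt\rho\,\sqrt{V(\xi_k)}+\sqrt\alpha\,\|w_{k+1}\| .
\]
Define $l\in[1,2]$ by $1/l=3/2-1/\bar p$. Then $\sum_k\rho^{kl/2}\le2/(1-\rho)$. By Young's convolution inequality, every path from $0$ satisfies
\[
S_n\le\alpha\Big(\frac2{1-\rho}\Big)^{2/l}\|w\|_{\bar p}^2\le\frac4\mu(1-\rho)^{2/\bar p-1}\|w\|_p^2 .
\]
The bounds on $J$ and $\theta_*$ follow from their definitions.
\end{proof}

\section{Examples}

\begin{example}[Regularized regression]
Let $f=\ell+\frac\mu2\|\cdot\|^2$, where $\ell$ and $\nabla\ell$ are Lipschitz. This covers the Huber objective used in the experiments of \cite{GSA}, logistic regression, and nonconvex robust losses. Corollary~\ref{cor-asq} applies with $Q=\mu I$ as soon as $\spr(A_{\mu I})<1$. This includes Polyak's tuning of HB, which need not converge on $\Cml$ \cite{LRP}. The threshold $\theta_*$ does not depend on the data, and \eqref{explicit} depends on the data only through $m$.
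\end{example}

\begin{example}[The $H_\infty$-norm does not give the threshold]
Let $d=1$, with $f''=\mu$ on $(-1,1)$ and $f''=L$ outside. Run GD with $\alpha=1/L$. Small errors keep the iterates in $(-1,1)$, so $H_\infty^2\ge1/(2\mu)$. Corollary~\ref{cor-asq} with $Q=L$ gives $\Hp^2=1/(2L)$. The true threshold is therefore at least $\kappa$ times $a/H_\infty^2$.
\end{example}

\begin{example}[An LDP can fail for $p<2$]
Let $d=p=1$, $\psi=a|\cdot|$ and $\mu<L$. Let $f''$ alternate between $\mu$ and $L$ on the sets $j!\le|x|<(j+1)!$, and run GD with $\alpha=1/L$ in Model~I. With $r_j=j!\sqrt j$, the functions $f'(r_jx)/r_j$ approach $\mu x$ along one parity of $j$ and $Lx$ along the other, locally uniformly. The proof of Corollary~\ref{cor-asq} applies along each subsequence. Hence \eqref{explicit} holds along $K=\lceil r_j^2\rceil$ with $G_1^2=\alpha/(4-2\alpha\lambda)$, where $\lambda=\mu$ or $\lambda=L$ according to parity. The two limits differ for every $t>m$, so there is no LDP at speed $\sqrt K$.
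\end{example}

\begin{example}[The G\"artner--Ellis theorem does not suffice]
Let $f(x)=x^2/2$, $\alpha=1$ and $\beta=\nu=0$, so that $x_k=-w_k$. Take $q(w)\propto e^{-w^2-|w|}$. Then $\theta_*=2$, and $\theta R(\theta)=\log\E\,e^{\theta w^2/2}$ has a bounded derivative as $\theta\uparrow2$. The steepness condition used in \cite{GSA} fails, and $I(t)$ is affine for large $t$.
\end{example}

\section{Conclusion}

Under Assumptions~\ref{as-f} and~\ref{as-w}, the conjugacy between risk sensitivity and tail probabilities extends from quadratics to nonlinear GMMs with Gaussian-type errors. The power gain takes the place of the $H_\infty$-norm. For heavier Weibull-type errors, an $\ell_p$ control problem gives the exponent, and speed has a polynomial cost in that exponent. The results are asymptotic in $K$ and concern the stated additive error models. They make no claim about $R(\theta_*)$ itself. The frontiers are over the GMM family, and for $p<2$ they concern the excess above the mean $m$, which also depends on the parameters.

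\appendix
\section{Supporting Lemmas}

Assumptions~\ref{as-f} and~\ref{as-w} are in force in this appendix. Since $\|\nabla f\|^2\le2LF$, the function $\sqrt F$ is Lipschitz. Hence
\begin{equation}\label{near}
(1-\eps)F(x')-C_\eps\le F(x)\le2F(x')+L\qquad\text{if }\|x-x'\|\le1 .
\end{equation}
Homogeneity and continuity give $\psi(w)\asymp\|w\|^p$. They also give $\psi(w+h)\le(1+\eps)\psi(w)+C_\eps$ for $h$ in a fixed bounded set.

\begin{lemma}\label{lem-env}
There are $r\in(0,1)$, $b$ and $C$ such that every path satisfies
\begin{equation}\label{iss}
\|\xi_k\|\le C\Big(1+r^k\|\xi_0\|+\sum_{j=1}^kr^{k-j}\|w_j\|\Big).
\end{equation}
Moreover, with $Z_0=\|\xi_0\|^p$ and $Z_k=rZ_{k-1}+\psi(w_k)$,
\begin{equation}\label{Z}
\|\xi_k\|^p\le C(1+Z_k),\qquad F(x_k)\le b+CZ_k^{2/p},\qquad\sum_{k=0}^nZ_k\le\frac{Z_0+\cA}{1-r}.
\end{equation}
\end{lemma}
\begin{proof}
Since $\Phi$ is Lipschitz,
\[
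\|\xi_{k+n_0}\|\le\tfrac12\|\xi_k\|+C_0+C\sum_{j=1}^{n_0}\|w_{k+j}\| .
\]
Iterating gives \eqref{iss} with $r_0=2^{-1/n_0}$ in place of $r$. Put $r=r_0^{\min\{p,1\}}$ and take $p$-th powers, using subadditivity if $p\le1$ and Jensen's inequality if $p>1$. This gives the first bound in \eqref{Z}. The second follows from $F(x)\le\frac L2\|x\|^2$, and the third from summing the recursion.
\end{proof}

By \eqref{iss} and \eqref{mgf}, all moments of $\xi_k$ are bounded uniformly in $k$, in the admissible process, and in $\xi_0$ from a bounded set. We will use two operations on paths.
\begin{itemize}
\item \emph{Steering.} Any state $\xi$ is joined to any state $\xi'$ by a path of length $2$. Its action is at most $C(\|\xi\|^p+\|\xi'\|^p)$, because $\|\varphi(\xi)\|\le C\|\xi\|$.
\item \emph{Returning.} Any state $\xi$ is joined to $0$ by a path of length at most $C\log(2+\|\xi\|)$, action at most $C$, and loss at most $C(1+\|\xi\|^2)$. To see this, use zero errors until \eqref{iss} makes the state bounded, and then steer. The path can be prolonged at $0$ with no further action or loss.
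\end{itemize}

\begin{lemma}[Tracking]\label{lem-track}
Let $\bar x$ be a path of length $n$ and action $\cA$. Start \eqref{gmm} with $\|x_j-\bar x_j\|\le1$ for $j=-1,0$. For some admissible process and every $\eps>0$,
\[
\Pb\big(\|x_k-\bar x_k\|\le1\text{ for all }k\le n\big)\ge e^{-(1+\eps)\cA-C_\eps n}.
\]
In Model~II, if the initial states agree, the path can be followed exactly with probability at least $e^{-\cA}$.
\end{lemma}
\begin{proof}
Suppose the bound holds up to time $k-1$. The error $v=(\varphi(\xi_{k-1})-\bar x_k)/\alpha$ leads exactly to $\bar x_k$, and it is within $C$ of the error $\bar w_k$ of the path. In Model~I, the ball of radius $1/\alpha$ around $v$ has probability at least $\exp(-(1+\eps)\psi(\bar w_k)-C_\eps)$. In Model~II, choose $w_k=v$ with probability $e^{-\psi(v)}$ and $w_k=0$ otherwise. This choice is admissible. Multiplying over $k$ proves the lemma.
\end{proof}

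\begin{lemma}[The mean]\label{lem-mean}
The limit $m$ exists and does not depend on $\xi_0$. For all $\eps,A>0$ there is $\delta>0$ such that the following hold.
\begin{itemize}
\item[(i)] For large $K$, $\oP\big(\sum_{k\le K}\min\{F(x_k),A\}\ge(m+\eps)K\big)\le e^{-\delta K}$.
\item[(ii)] Some admissible process has $\Pb(S_K\ge(m-\eps)K)\to1$. In Model~I, $\Pb(S_K\le(m-\eps)K)\le e^{-\delta K}$ for large $K$.
\end{itemize}
\end{lemma}
\begin{proof}
Subscripts on $\oE$ indicate the initial state. Put $m=\limsup_n\oE_0S_n/n$, which is finite. We first show that for every $D$,
\begin{equation}\label{unif}
\limsup_{n\to\infty}\ \sup_{\|\xi\|\le D}\oE_\xi S_n/n\le m .
\end{equation}

\emph{Model I.} The two-step kernel of $\xi_k$ has a continuous positive density. By \eqref{iss}, some $n\ge2$ satisfies $\E_\xi\|\xi_n\|^2\le\frac12\|\xi\|^2+C$. The $n$-step kernel is also minorized on every bounded set. By Harris' theorem \cite{HM}, these two conditions imply convergence to a unique invariant law, geometrically fast in total variation weighted by $1+\|\xi\|^2$. Thus $\E_\xi F(x_k)\to m$ uniformly on bounded sets, which gives \eqref{unif}.

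\emph{Model II.} From any $\xi$, a target of norm at most $D$ can be hit exactly at a stopping time with mean at most $C_D(1+\|\xi\|)$. Indeed, try to follow the path that returns to $0$ and steers to the target. By Lemma~\ref{lem-track} this succeeds with probability at least $\delta_D$. It can fail only at a steering step, which leaves a bounded state, and we then try again.

Starting from $0$, hit $\xi$ in this way and then run an independent copy of any process started at $\xi$. Each step of that copy has mean loss at most $C_D$. Hence $\oE_0S_n\ge\oE_\xi S_n-C_D$, which gives \eqref{unif}.

Next choose a large $n$ and a process with $\E_0S_n\ge(m-\eps/2)n$. Starting from $\xi_0$, hit $0$. Then repeatedly run this process for $n$ steps and hit $0$ again. These cycles are i.i.d.\ with mean length at most $n+C$. The law of large numbers for renewal rewards gives (ii) in Model~II.

\emph{Concentration.} By \eqref{mgf}, $\sum_{k\le K}\psi(w_k)\le CK$ outside an event of probability $e^{-K}$. By \eqref{Z}, at most $CK/D^p$ times $k\le K$ then have $\|\xi_k\|>D$. Cut time into blocks of length $n$, and call a block \emph{bad} if it starts from such a state. For one of the $n$ possible offsets, at most $CK/(nD^p)$ blocks are bad.

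The sums of $\min\{F(x_k),A\}$ over blocks are bounded by $nA$. By Azuma's inequality and a union bound over offsets, their total is within $\eps K$ of the total of their conditional means, except with probability $e^{-\delta K}$. The two incomplete blocks contribute at most $2nA$.

For (i), choose $D$ with $CA/D^p\le\eps$. Then use \eqref{unif} to choose $n$ so that every good block has conditional mean at most $(m+\eps)n$. For the lower tail in Model~I, choose $D$ with $Cm/D^p\le\eps$. The moment bounds then allow us to choose $A$, and next $n$, so that every good block has conditional mean at least $(m-\eps)n$. Rescaling $\eps$ proves (i) and (ii). Finally, (ii) and \eqref{unif} give $\oE S_K/K\to m$ from every initial state.
\end{proof}

With $b$ from Lemma~\ref{lem-env}, let $\tJ(s)$ be the infimum of the actions of paths from $0$, of any length, with $\sum_k(F(x_k)-b)_+\ge s$. This function is nondecreasing, and for some $c_1>0$,
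\begin{equation}\label{Jprop}
c_1s^{p/2}\le\tJ(s)\le C(1+s^{p/2}),\qquad\tJ(s+s')\le\tJ(s)+\tJ(s')+C .
\end{equation}
The lower bound follows from \eqref{Z}, since $\sum_kZ_k^{2/p}\le(\sum_kZ_k)^{2/p}$. The upper bound uses a single large error and the quadratic growth of $F$. For the last inequality, follow one path, return to $0$, and follow the other. It follows from \eqref{Jprop} that
\begin{equation}\label{Jcont}
\tJ(s')/\tJ(s)\to1\qquad\text{as }s\to\infty\text{ and }s'/s\to1 .
\end{equation}

The next lemma replaces a coupling argument, which is not available because nearby trajectories may separate.

\begin{lemma}[Excursions]\label{lem-exc}
Let $0<\eps<1/4$. There are stopping times $0=\tau_0<\tau_1<\cdots$ such that the variables
\[
Y_i=\sum_{\tau_{i-1}<k\le\tau_i}(F(x_k)-b)_+
\]
satisfy $\E[e^{(1-2\eps)\tJ(Y_i)}\mid\cF_{\tau_{i-1}}]\le C_\eps$, uniformly over admissible processes. For every $A>0$,
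\begin{equation}\label{split}
S_K\le\sum_{k=1}^K\min\{F(x_k),A+b\}+\sum_{i=1}^KY_i\one\{Y_i>A\}.
\end{equation}
Moreover, there is $A=A(\eps)$ such that for all $y>0$, with $\lambda=\frac{c_1}4y^{p/2-1}$,
\begin{equation}\label{medium}
\oP\Big(\sum_{i=1}^KY_i\one\{A<Y_i\le y\}\ge\eps K\Big)\le e^{-\lambda\eps K/2}.
\end{equation}
For $p=2$ one may take $y=\infty$ and $\lambda=c_1/4$.
\end{lemma}
\begin{proof}
Fix $D\ge\max\{1,Z_0,\log M_\eps/(\eps(1-r))\}$. Let $\tau_i$ be the first time $k>\tau_{i-1}$ with $Z_k\le D$. Let $U_n$ be the action of the first $n$ steps after $\tau_{i-1}$. If $n\le\tau_i-\tau_{i-1}$, then $Z_k>D$ at the first $n-1$ of these steps. Summing the recursion for $Z$ gives $(n-1)D\le(D+U_n)/(1-r)$. Hence
\[
n\log M_\eps\le\eps U_n+C_\eps .
\]
By \eqref{mgf}, $\exp((1-\eps)U_n-n\log M_\eps)$ is a supermartingale. Stop it at $\tau_i$ and use monotone convergence. The total action $U$ of the excursion then satisfies
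\[
\E[e^{(1-2\eps)U}\mid\cF_{\tau_{i-1}}]\le C_\eps .
\]
In particular, $\tau_i$ is finite. Steering from $0$ to the bounded state $\xi_{\tau_{i-1}}$ shows that $\tJ(Y_i)\le U+C_\eps$. This proves the first claim.

At most $K$ excursions meet $[1,K]$, and a time with $F(x_k)>A+b$ lies in an excursion with $Y_i>A$. This gives \eqref{split}.

For $Y_i\le y$ we have $\lambda Y_i\le c_1Y_i^{p/2}/4$. Since $e^u\le1+ue^u$,
\[
\E\big[e^{\lambda Y_i\one\{A<Y_i\le y\}}\mid\cF_{\tau_{i-1}}\big]\le1+\lambda\,\E\big[Y_ie^{c_1Y_i^{p/2}/4}\one\{Y_i>A\}\mid\cF_{\tau_{i-1}}\big].
\]
The first claim and \eqref{Jprop} bound the conditional expectation of $e^{c_1Y_i^{p/2}/2}$. So the right side is at most $1+\lambda\eps/2$ once $A$ is large. Multiplying over $i$ and applying Markov's inequality gives \eqref{medium}.
\end{proof}

\begin{lemma}[Short paths]\label{lem-prune}
Let $p<2$. Then $J(s)/\tJ(s)\to1$ as $s\to\infty$. For every $\eps>0$ there is $n_\eps$ such that, for all large $s$, some path from $0$ has length at most $n_\eps$, loss at least $s$, and action at most $(1+\eps)\tJ(s)$.
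\end{lemma}
\begin{proof}
Let $\eta\in(0,1)$, and take a path from $0$ with action $U\ge\eta^{-2}$. Consider the maximal intervals of times on which $Z_k>\eta^2U$. Keep those that contain a time with $Z_k>\eta U$. Since $\sum_kZ_k\le U/(1-r)$, at most $C/\eta$ intervals are kept, and their total length is at most $C/\eta^2$.

The state just before a kept interval satisfies $\|\xi\|^p\le C\eta^2U$. So does its last state, unless the path ends there, because $Z_{k+1}\ge rZ_k$. Join $0$ and the kept intervals in order by steering. The new path has length at most $C/\eta^2$ and action at most $(1+C\eta)U$. Every discarded time has $Z_k\le\eta U$, so by \eqref{Z},
\[
\sum_{k\text{ discarded}}(F(x_k)-b)_+\le C(\eta U)^{2/p-1}\sum_kZ_k\le C\eta^{2/p-1}U^{2/p}.
\]

Apply this to a path that nearly attains $\tJ((1+\eps')s)$. Then $U^{2/p}\asymp s$ by \eqref{Jprop}. Since $p<2$, the discarded loss is at most $\eps's$ when $\eta$ is small. Taking $\eps'$ and then $\eta$ small, and using \eqref{Jcont}, gives the required path.

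Prolonging that path with zero errors shows that $J(s)\le(1+\eps)\tJ(s)$ for large $s$. Conversely, $J(s)\ge\tJ(s-b\lceil\sqrt s\,\rceil)$ by definition. Now use \eqref{Jcont} again.
\end{proof}

\section{Proofs of Theorem~\ref{thm-front} and Corollary~\ref{cor-rsi}}\label{app-front}

In the eigendirection of an eigenvalue $\lambda$, the iterates are $-h_\lambda*w$ for a scalar impulse response $h_\lambda$. Let $z_1,z_2$ be the corresponding eigenvalues of $A_Q$, which are real or complex conjugate. They are the roots of
\[
z^2+\big(\alpha\lambda(1+\nu)-1-\beta\big)z+\beta-\alpha\lambda\nu .
\]
Hence $(1-z_1)(1-z_2)=\alpha\lambda$, and the Fourier transform of $h_\lambda$ satisfies
\[
|\hat h_\lambda(\omega)|=\frac1\lambda\prod_{j=1}^2\Big|\frac{1-z_j}{e^{i\omega}-z_j}\Big| .
\]

\emph{Part (i).} Let $\lambda=\mu$, $\zeta=e^{i\omega}-1$ and $a_j=1/(1-z_j)$. Then $a_1+a_2$ is real, $\operatorname{Re}\zeta=-|\zeta|^2/2$, and $|a_j|^2-\operatorname{Re}a_j=\operatorname{Re}z_j/|1-z_j|^2$. By the arithmetic--geometric mean inequality,
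\[
\prod_j|1+a_j\zeta|\le\frac12\sum_j|1+a_j\zeta|^2
=1+\frac{|\zeta|^2}2\sum_j\frac{\operatorname{Re}z_j}{|1-z_j|^2}
\le1+\frac{\rho|\zeta|^2}{(1-\rho)^2}=\frac{|e^{i\omega}-\rho|^2}{(1-\rho)^2}.
\]
Since $1+a_j\zeta=(e^{i\omega}-z_j)/(1-z_j)$, this says that
\begin{equation}\label{freq}
\mu|\hat h_\mu(\omega)|\ge|\hat g_\rho(\omega)|\qquad\text{for all }\omega .
\end{equation}
Parseval's identity gives (i).

\emph{Part (ii).} For \eqref{nag}, put $u=1-\alpha\lambda\in[0,\rho(2-\rho)]$. The polynomial becomes $z^2-(1+\beta)uz+\beta u$. Its discriminant is nonpositive, so its roots are $\varrho e^{\pm i\phi}$ with $\varrho=\sqrt{\beta u}\le\rho$. At $\lambda=\mu$ there is a double root $\rho$, and $h_\mu=g_\rho/\mu$.

Let $c_\lambda(k)=\lambda\sum_jh_\lambda(j)h_\lambda(j+k)$. The Yule--Walker equations for this second-order recursion give
\[
c_\lambda(0)=\frac{\alpha(1+\beta u)}{(1-\beta u)(1+(1+2\beta)u)},\qquad
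\frac{c_\lambda(k)}{c_\lambda(0)}=\varrho^k\Big(\cos k\phi+\frac{1-\varrho^2}{1+\varrho^2}\cot\phi\,\sin k\phi\Big)
\]
for $k\ge0$, with the obvious limits at double roots.

The function $c_\lambda(0)$ is log-convex in $u$. Its values at the two endpoints are $\alpha$ and
\[
c_\mu(0)=\frac{\alpha(1+\rho^2)}{(1-\rho^2)(1+\rho)^2}.
\]
We have $c_\mu(0)\ge\alpha$ exactly when $\rho(1+\rho)^2\ge2$, which holds for $\rho\ge0.7$. Thus $c_\lambda(0)\le c_\mu(0)$.

Since $|\sin k\phi|\le k|\sin\phi|$, the ratio $|c_\lambda(k)|/c_\lambda(0)$ is at most $\varrho^k\big(1+k\frac{1-\varrho^2}{1+\varrho^2}\big)$. This expression is nondecreasing in $\varrho$, because its derivative is
\[
k\varrho^{k-1}\Big(1+k\,\frac{1-\varrho^2}{1+\varrho^2}-\frac{4\varrho^2}{(1+\varrho^2)^2}\Big)\ge0 .
\]
At $\varrho=\rho$ it equals $c_\mu(k)/c_\mu(0)$. Therefore
\begin{equation}\label{corr}
|c_\lambda(k)|\le c_\mu(k)\qquad\text{for all $k$ and all }\lambda\in[\mu,L].
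\end{equation}
Diagonalizing $Q$, we conclude that
\[
\sum_kx_k^\top Qx_k\le\sum_{i,j}c_\mu(i-j)\|w_i\|\|w_j\|=\frac1\mu\big\|g_\rho*(\|w_k\|)_k\big\|_2^2\le\frac{\Gamma_p(\rho)}\mu\|w\|_p^2 .
\]

\emph{Part (iii).} The sequence $g_\rho$ is nonnegative with sum $1$, so $\Gamma_2=1$. For $p\le1$,
\[
\Gamma_p=\|g_\rho\|_2^2=\frac{(1-\rho)(1+\rho^2)}{(1+\rho)^3}\le1-\rho .
\]
It remains to treat $1\le p\le2$. Young's inequality and interpolation between $\|g_\rho\|_1$ and $\|g_\rho\|_2$ give the upper bound. For the lower bound take $u_k=\rho^k$. Then $\|u\|_p^2\le(1-\rho)^{-2/p}$, and
\[
\|g_\rho*u\|_2^2=(1-\rho)^4\sum_{k\ge0}\binom{k+2}2^2\rho^{2k}=\frac{1+4\rho^2+\rho^4}{(1-\rho)(1+\rho)^5}\ge\frac3{16(1-\rho)} .
\]
The last step uses $8(1+4\rho^2+\rho^4)-3(1+\rho)^4=(1-\rho)^2(5-2\rho+5\rho^2)\ge0$.

\emph{Proof of Corollary~\ref{cor-rsi}.} Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $Q$. In our normalization, the integral formula of \cite[Section~4]{GSA} reads
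\[
R(\theta)=-\frac1{4\pi\theta}\sum_{j=1}^d\int_{-\pi}^\pi\log\Big(1-\frac{\sigma^2\theta}d\lambda_j|\hat h_{\lambda_j}(\omega)|^2\Big)d\omega ,
\]
provided that the arguments of the logarithms are everywhere positive. If they are not, the index is at least its supremum over the smaller values of $\theta$ for which they are, and it is infinite beyond that range. Taking $Q=\mu I$ and using \eqref{freq} gives the lower bound. In the borderline case this follows by monotonicity of $R$ and monotone convergence.

For \eqref{nag}, expand the logarithm in a power series. The mean of $(\lambda|\hat h_\lambda|^2)^n$ over $\omega$ is the $n$-fold convolution of $c_\lambda$ evaluated at $0$. By \eqref{corr}, it is largest at $\lambda=\mu$. This gives the upper bound. \qed

\section{Proof of Theorem~\ref{thm-gauss}}\label{app-gauss}

Let $\cB$ be the set of states whose two components have norm at most $1$. Let $v^-(t)\le v^+(t)$ be the lower and upper limits of $-K^{-1}\log\oP(S_K\ge tK)$. Both are nondecreasing. They are finite, because a single error of size $O(\sqrt K)$ already gives $S_K\ge tK$.

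\emph{Step 1: repeatable blocks.} We claim that for every $t$ and $\eps\in(0,1)$ there is a length $n'$ with the following property. From every state in $\cB$, some admissible process satisfies
\begin{equation}\label{block}
\Pb\big(S_{n'}\ge(t-\eps)n',\ \xi_{n'}\in\cB\big)\ge e^{-(v^-(t)+4\eps)n'} .
\end{equation}
Write $v=v^-(t)$. For arbitrarily large $n$, some process started at $\xi_0$ has $\Pb(S_n\ge tn)\ge e^{-(v+\eps)n}$. By \eqref{mgf}, the event $\max_{k\le n}\psi(w_k)>2(v+2)n$ has probability at most $Cne^{-(v+2)n}$. Removing it leaves a set $E$ of sequences $(x_1,\dots,x_n)$ with probability at least $e^{-(v+2\eps)n}$. On $E$ we have $\|\xi_n\|=O(\sqrt n)$.

Now start from a state in $\cB$. In Model~II, first steer exactly to $\xi_0$. This costs two steps and a constant factor in probability. In Model~I, the density of $(x_1,\dots,x_n)$ is $\prod_k\alpha^{-d}q(w_k)$. Changing the initial state changes only $w_1$ and $w_2$, by bounded amounts. For every $\eps'>0$, Assumption~\ref{as-w} bounds the ratio of the new density to the old one from below by $\exp(-\eps'\psi(w_1)-\eps'\psi(w_2)-C_{\eps'})$. On $E$, this is at least $e^{-\eps n}$ when $\eps'$ is small and $n$ is large.

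Finally, track a path that returns from $\xi_n$ to $0$ in a fixed number $O(\log n)$ of steps. By Lemma~\ref{lem-track}, this succeeds with probability at least $n^{-C}$, and it ends in $\cB$. The loss can only increase. For large $n$ this proves \eqref{block} with $n'=n+O(\log n)$.

\emph{Step 2: existence and convexity.} Starting from any initial state, enter $\cB$ in two steps. Spend a fraction $s\in[0,1]$ of the time in blocks for $t$ and the rest in blocks for $t'$. A bounded number of steps is left over. Multiplying the bounds \eqref{block}, and letting the parameter of the blocks tend to zero, we obtain for every $\eps>0$
\begin{equation}\label{cvx}
v^+\big(st+(1-s)t'-\eps\big)\le s\,v^-(t)+(1-s)\,v^-(t').
\end{equation}
With $s=1$, this shows that $v^+$ and $v^-$ have the same left limits, which we call $I_+$. By \eqref{cvx}, $I_+$ is convex. It is finite on $\R$, hence continuous. Since $I_+(t)\le v^-(t)\le v^+(t)\le I_+(t+\eps)$, we get $v^-=v^+=I_+$. The left side of \eqref{cvx} may refer to any initial state, so $I_+$ does not depend on $\xi_0$.

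Lemma~\ref{lem-mean}(ii) and continuity give $I_+=0$ on $(-\infty,m]$. Lemma~\ref{lem-mean}(i), \eqref{split}, and \eqref{medium} with $y=\infty$ give $I_+>0$ on $(m,\infty)$.

\emph{Step 3: the slope.} By \eqref{Z}, $S_n\le C\cA+bn$ on paths from $0$, so $\theta_*>0$. A single large error shows that $\theta_*<\infty$.

Let $0<\theta<\theta'<\theta_*$. Steer from $0$ to $\xi_0$ and apply \eqref{thetastar}. This gives $\theta'S_K\le\sum_{k\le K}\psi(w_k)+CK$. By \eqref{mgf},
\begin{equation}\label{expmom}
\oE\,e^{\theta S_K}\le e^{C_\theta K}.
\end{equation}
Hence $I_+(t)\ge\theta t-C_\theta$, and $\lim_tI_+(t)/t\ge\theta_*$. This limit exists by convexity.

Now let $\theta>\theta_*$. For every $B$ there is a path from $0$, of some length $n$ and loss $s$, with $\theta s>\cA+Bn$. Its last state has squared norm $O(1+s)$. Append a return to $0$. The resulting loop has length $n'\le n+C\log(2+s)$, action at most $\theta s+C$, and loss at least $s$. As $B\to\infty$, we have $s/n'\to\infty$. Track repetitions of this loop. Lemma~\ref{lem-track} and \eqref{near} give
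\[
I_+\big((1-\eps)s/n'-C_\eps\big)\le(1+\eps)(\theta s+C)/n'+C_\eps .
\]
Letting $B\to\infty$ and then $\eps\to0$ shows that $\lim_tI_+(t)/t\le\theta$. This completes the proof of (i).

\emph{Step 4: duality.} Let $\theta>0$ and $I_+^*(\theta)=\sup_t(\theta t-I_+(t))$. Since $\oE\,e^{\theta S_K}\ge e^{\theta tK}\oP(S_K\ge tK)$, we have
\[
\liminf_KK^{-1}\log\oE\,e^{\theta S_K}\ge I_+^*(\theta).
\]
By Step~3, this is infinite for $\theta>\theta_*$. For $\theta<\theta'<\theta_*$ and $T,\eps>0$,
\[
\oE\,e^{\theta S_K}\le\sum_{0\le j\le T/\eps}e^{\theta(j+1)\eps K}\,\oP(S_K\ge j\eps K)+e^{-(\theta'-\theta)TK}\,\oE\,e^{\theta'S_K}.
\]
By \eqref{expmom}, the last term is negligible when $T$ is large. Letting $\eps\to0$ gives $\theta R(\theta)=I_+^*(\theta)$. The closed convex function $I_+^*$ is infinite outside $[0,\theta_*]$ and continuous on this interval in the extended sense. The Fenchel--Moreau theorem now gives (ii).

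\emph{Step 5: the lower tail in Model I.} Let $t>0$. The iterates stay near $0$ with probability at least $\delta^K$, so the exponents of $\Pb(S_K\le tK)$ are finite. We repeat Step~1 for the event $S_n\le tn$, with one change: the return to $\cB$ must add only $o(n)$ loss.

On this event, quadratic growth gives $\sum_{k\le n}\|\xi_k\|^2=O(n)$. Hence some $j\in[n-\sqrt n,n]$ has $\|\xi_j\|^2=O(\sqrt n)$. One deterministic value of $j$ has this property on at least a fraction $1/n$ of the event. Stop at that time and return to $\cB$. By \eqref{near}, the return adds loss $O(\sqrt n)$. Also $\psi(w_1)+\psi(w_2)=O(n)$ on the event, so the initial state can be changed as before. This proves \eqref{block} with $S_{n'}\le(t+\eps)n'$ in place of $S_{n'}\ge(t-\eps)n'$.

Step~2 now applies with the inequalities reversed. During the leftover steps we keep the state in $\cB$, at the cost of a constant factor. It follows that
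\[
I_-(t)=-\lim_KK^{-1}\log\Pb(S_K\le tK)
\]
exists and is convex and continuous on $(0,\infty)$. By Lemma~\ref{lem-mean} and Step~2, it is positive for $t<m$ and zero for $t\ge m$.

Set $I=I_++I_-$ on $(0,\infty)$, $I(0)=\lim_{t\downarrow0}I(t)$, and $I=\infty$ on $(-\infty,0)$. This function is convex and has compact level sets. The LDP upper bound follows by covering a closed set with two half-lines, one on each side of $m$. By convexity, $I$ is strictly monotone on each side of $m$. So the probability of a short interval on either side is a difference of two tail probabilities with distinct exponents, and this gives the LDP lower bound. For $\theta<0$, Varadhan's lemma \cite[Section~4.3]{DZ} gives $\theta R(\theta)=\sup_t(\theta t-I(t))$. Together with Step~4 and the Fenchel--Moreau theorem, this proves (iii). \qed

\section{Proof of Theorem~\ref{thm-weibull}}\label{app-weibull}

The order of $J$ follows from \eqref{Jprop} and Lemma~\ref{lem-prune}. The statements for $t<m$ are Lemma~\ref{lem-mean}(ii). Fix $t>m$. By Lemma~\ref{lem-prune}, it suffices to prove the limit with $\tJ$ in place of $J$.

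\emph{Upper bound.} Fix a small $\eps>0$, take $Y_i$ and $A$ from Lemma~\ref{lem-exc}, and let $\eta>0$. By \eqref{split}, the event $S_K\ge tK$ implies one of the following:
\begin{itemize}
\item[(a)] $\sum_{k\le K}\min\{F(x_k),A+b\}\ge(m+\eps)K$;
\item[(b)] $\sum_{i\le K}Y_i\one\{A<Y_i\le\eta K\}\ge\eps K$;
\item[(c)] $\sum_{i\le K}Y_i\one\{Y_i>\eta K\}\ge(t-m-2\eps)K$.
\end{itemize}
Event (a) has probability at most $e^{-\delta K}$ by Lemma~\ref{lem-mean}(i). By \eqref{medium}, event (b) has probability at most
\[
\exp\big(-\tfrac{c_1\eps}8\,\eta^{p/2-1}K^{p/2}\big).
\]
Since $p<2$, we can fix $\eta$ so small that this is at most $e^{-\tJ((t-m)K)}$ for large $K$.

For (c), let $\hat J=\tJ+C$, with $C$ chosen by \eqref{Jprop} so that $\hat J$ is subadditive. On (c),
\[
\sum_{i\le K}\hat J(Y_i)\one\{Y_i>\eta K\}\ge\hat J\big((t-m-2\eps)K\big).
\]
Lemma~\ref{lem-exc} and \eqref{Jprop} give
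\[
\E\big[e^{(1-3\eps)\hat J(Y_i)\one\{Y_i>\eta K\}}\mid\cF_{\tau_{i-1}}\big]\le1+C_\eps e^{-\eps c_1(\eta K)^{p/2}} .
\]
The $K$-th power of the right side tends to $1$. By Markov's inequality, event (c) has probability at most $2\exp(-(1-3\eps)\tJ((t-m-2\eps)K))$ for large $K$. All three bounds are uniform over admissible processes. Letting $\eps\to0$ and using \eqref{Jcont} gives
\[
\log\oP(S_K\ge tK)\le-(1-o(1))\,\tJ\big((t-m)K\big).
\]

\emph{Lower bound.} Let $s=(t-m+2\eps)K/(1-\eps)$. Take the path of Lemma~\ref{lem-prune} for this $s$, and let $n\le n_\eps$ be its length. Put $K'=K-n-2$. By Lemma~\ref{lem-mean}(ii) and the moment bounds, there are an admissible process and a constant $D$ such that, for large $K$,
\[
\Pb\big(S_{K'}\ge(m-\eps)K,\ \|\xi_{K'}\|\le D\big)\ge\tfrac12 .
\]
From $\xi_{K'}$, track the path that steers to $0$ and then follows the short path. By Lemma~\ref{lem-track}, this has conditional probability at least $\exp(-(1+\eps)^2\tJ(s)-C_\eps)$. By \eqref{near}, it adds loss at least $(t-m+2\eps)K-C_\eps$. Hence $S_K\ge tK$ on the combined event when $K$ is large. Letting $\eps\to0$ and using \eqref{Jcont} completes the proof. \qed

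\end{document}
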